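# The d-Level Nested Logit Model: A Short Proof for Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit unconstrained assortment optimization under the $d$-level nested logit model, with dissimilarity parameters in $(0,1]$ and a no-purchase option only at the root. Li, Rusmevichientong and Topaloglu proved that an optimal assortment of $n$ products can be found in $O(dn\log n)$ real-number operations. We give a short proof of their theorem, consisting of one tangent-line inequality and one induction from the leaves to the root. The proof needs no characterization of an optimal assortment. At each node it produces a list of products whose prefixes solve the local problem there for every value of its parameter. A better order of merging the lists lowers the operation count to $O(dn+n\log n)$. We also shorten the proof that their pricing algorithm, started at zero prices, converges to a stationary point.

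## 1. Introduction

Talluri and van Ryzin (2004) showed that assortment optimization under the multinomial logit model amounts to sorting: list the products by revenue and offer the best prefix. The $d$-level nested logit model allows richer substitution by placing the products at the leaves of a tree, and its expected revenue involves a composition of power functions. Nevertheless, Li, Rusmevichientong and Topaloglu (2015), henceforth LRT, solved the unconstrained problem in $O(dn\log n)$ operations when the exponents lie in $(0,1]$ and customers can leave only at the root. We give a simpler proof of this result, their Theorem 5.2, under the same assumptions.

The original proof travels through the tree twice. It fixes an unknown optimal assortment and derives from it a threshold at every node. A comparison lemma, with two cases and a strict version, relates each node to its children (their Lemma A.1). A downward induction shows that the fixed assortment solves every local problem (Proposition 4.1), which yields a rule for combining local solutions (Theorem 4.2). An upward pass then builds and counts candidate assortments (Lemma 5.1 and Theorem 5.2).

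Our proof uses only an upward pass. At a given node, we represent each assortment by a point in the plane. The assortments that do no better than the best candidate are those lying on or below a certain concave curve. An assortment above the curve would be separated from all the candidates by a tangent line, so it would beat them all in a linear objective. But a linear objective splits over the children of the node, where it has already been maximized. This argument, Lemma 4.1, replaces the thresholds, the comparison lemma, the downward induction and the combination rule. Keeping the candidates as prefixes of a list also removes the need to count them.

The complete proof is in Sections 4 and 5. Its only outside ingredients are sorting and the computation of a planar convex hull. The appendices contain three supplements that the proof does not use: the characterization of LRT, the sharper operation count, and the convergence of their pricing algorithm.

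## 2. Literature Review

For two levels, Davis et al. (2014) show that revenue-ordered sets suffice within each nest and combine them through a linear program. Li and Rusmevichientong (2014) give a greedy algorithm. Gallego and Topaloglu (2014) handle constraints within nests by reducing the problem in a nest to a one-parameter family of linear problems, using a threshold defined from an optimal assortment. Xie (2016) combines their candidates by computing upper envelopes, merging breakpoints and updating running sums.

For an arbitrary number of levels, the closest work is LRT. Our algorithm is theirs in dual form: they take upper envelopes of lines, and we take upper hulls of points. Their Lemmas D.2 and D.3 show, after the main theorem, that the candidates are nested and remain valid when all revenues increase equally. We build nestedness and validity for every parameter into the induction hypothesis. Their Lemma A.1 also uses a tangent to a power function, anchored at the unknown optimum. We instead define a curve from the best candidate and draw its tangent at an arbitrary competitor, which is why nothing has to be proved about the optimum beforehand.

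Wang and Shen (2021) study a multilevel model with cardinality constraints. Their abstract reports a running time of $O(n\max\{d,k\})$, where $k$ is the size of the largest bottom nest. This bound is quadratic when $k$ is of order $n$. We have not examined their proof.

The geometric ideas are classical. Lemma 4.1 is an instance of the principle that a quasiconvex function on a polytope is maximized at a vertex; see Katoh and Ibaraki (1987) and Hassin and Tamir (1989) for its use in parametric combinatorial optimization. Efficient frontiers of assortments appear in Talluri and van Ryzin (2004), and their slopes serve as adjusted fares in Fiig et al. (2010) and Walczak et al. (2010). Our indices are slopes of this kind, recomputed at each node.

Section 3 states the problem, Section 4 proves the tangent lemma, and Section 5 proves the main theorem. Section 6 illustrates the algorithm, Section 7 turns to pricing, and Section 8 concludes.

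## 3. Assortment Optimization Problem

The products $1,\dots,n$, with $n\ge2$, are the leaves of a rooted tree and lie at depth $d$. We call a node that is neither a leaf nor the root a *nest*. Let $N_j$ be the set of products in the subtree of node $j$. For a set $S$ of products, write $S_k=S\cap N_k$.

Product $\ell$ has revenue $r_\ell\in\mathbb R$ and weight $v_\ell>0$. Products of weight zero affect no objective below and can be deleted. Each nest $j$ has a dissimilarity parameter $\eta_j\in(0,1]$. We leave the no-purchase option out of the tree and record only its weight $v_0\ge0$.

The preference weight $V_j(S)$ and expected revenue $R_j(S)$ of a set $S\subseteq N_j$ are defined recursively, with $R_j(\varnothing)=0$ at every node. At a leaf, $V_\ell(\varnothing)=0$, $V_\ell(\{\ell\})=v_\ell$ and $R_\ell(\{\ell\})=r_\ell$. At a non-leaf node, put

$$
x_j(S)=\sum_{k\in\mathsf{Children}(j)}V_k(S_k),\qquad
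y_j(S)=\sum_{k\in\mathsf{Children}(j)}V_k(S_k)R_k(S_k),
$$

and define

$$
V_j=x_j^{\eta_j},\quad R_j=\frac{y_j}{x_j}\quad\text{at a nest},\qquad\quad
V_{\mathsf{root}}=1,\quad R_{\mathsf{root}}=\frac{y_{\mathsf{root}}}{v_0+x_{\mathsf{root}}}. \tag{1}
$$

At every non-root node, adding a product strictly increases $V_j$. In particular, $x_j(S)>0$ whenever $S$ is nonempty.

The assortment problem is to maximize $R_{\mathsf{root}}(S)$ over all $S\subseteq\{1,\dots,n\}$. The *local problem at node $j$ with parameter $u\in\mathbb R$* is

$$
\max_{S\subseteq N_j}\ V_j(S)\,\bigl(R_j(S)-u\bigr). \tag{2}
$$

At the root, this is the assortment problem, whatever the value of $u$.

LRT use (2) with one value of $u$ at each node, determined by an optimal assortment. Their Theorem 5.2 states that $O(dn\log n)$ operations suffice to construct, for all nodes $j$, a collection of at most $2n$ subsets of $N_j$ that contains a solution of that problem. We will construct $|N_j|+1$ subsets that work for all $u$ at once. An operation is an arithmetic operation, a comparison, or an evaluation of a power in (1).

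## 4. Properties of the Local Problem

At a non-leaf node $j$, the definitions give, for every $t\in\mathbb R$,

$$
y_j(S)-t\,x_j(S)=\sum_{k\in\mathsf{Children}(j)}V_k(S_k)\bigl(R_k(S_k)-t\bigr). \tag{3}
$$

The sets $S_k$ can be chosen independently. Hence $S$ maximizes the left side exactly when each $S_k$ solves the local problem at $k$ with parameter $t$. The next lemma shows that these linear objectives are the only ones we need to maximize.

**Lemma 4.1 (Linear Objectives Suffice).** *Let $j$ be a non-leaf node. Suppose that a collection $\mathcal A$ of subsets of $N_j$ contains $\varnothing$ and, for every $t\in\mathbb R$, a maximizer of $y_j(S)-t\,x_j(S)$ over all $S\subseteq N_j$. Then, for every $u\in\mathbb R$, the collection $\mathcal A$ contains an optimal solution of* (2).

*Proof.* Fix $u$ and drop the subscript $j$. Define a number $z$ and a function $g$ on $[0,\infty)$ by

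$$
\begin{aligned}
z&=\max_{A\in\mathcal A}V(A)\bigl(R(A)-u\bigr), & g(\xi)&=u\,\xi+z\,\xi^{1-\eta} &&\text{at a nest},\\
z&=\max_{A\in\mathcal A}R(A), & g(\xi)&=z\,(v_0+\xi) &&\text{at the root},
\end{aligned}
$$

where $\xi^0=1$. Since $\varnothing\in\mathcal A$, we have $z\ge0$. Thus $g$ is concave and $g(0)\ge0$.

At a nest, the objective of a nonempty set is $x^{\eta-1}(y-ux)$. At the root, its revenue is $y/(v_0+x)$. In either case, a nonempty set $S$ does no better than the best member of $\mathcal A$ if and only if

$$
y(S)\le g\bigl(x(S)\bigr). \tag{4}
$$

Every member of $\mathcal A$ satisfies (4), including $\varnothing$, because $g(0)\ge0$.

Now take any nonempty $S\subseteq N_j$. Let $t=g'(x(S))$, and let $A\in\mathcal A$ maximize $y-tx$ over all subsets of $N_j$. Then

$$
y(S)-t\,x(S)\ \le\ y(A)-t\,x(A)\ \le\ g\bigl(x(A)\bigr)-t\,x(A)\ \le\ g\bigl(x(S)\bigr)-t\,x(S).
$$

The first inequality is the choice of $A$, the second is (4) for $A$, and the third holds because a concave function lies below its tangent. So $S$ satisfies (4), and the best member of $\mathcal A$ is optimal. ∎

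## 5. An Algorithm for Assortment Optimization

A *list* at node $j$ is an ordering of $N_j$. It has $|N_j|+1$ prefixes, counting the empty one. We call the list *sufficient* if, for every $u\in\mathbb R$, one of its prefixes solves (2).

To identify the right prefix, we give each product an index. Consider a list at a non-root node $k$, with prefixes $\varnothing=P_0\subset P_1\subset\dots\subset P_m$, and set

$$
(a_i,b_i)=\bigl(V_k(P_i),\ V_k(P_i)R_k(P_i)\bigr),\qquad i=0,\dots,m.
$$

Then $0=a_0<a_1<\dots<a_m$. Let $h$ be the concave piecewise linear function on $[0,a_m]$ whose graph is the upper boundary of the convex hull of these points. The *index* of the $i$th product in the list is the slope of $h$ on $[a_{i-1},a_i]$.

The upper hull of $m+1$ points sorted by first coordinate can be computed in $O(m)$ operations (Andrew, 1979). Given the points, the indices therefore take $O(m)$ operations as well.

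**Lemma 5.1 (Index Rule).** *The indices are nonincreasing along the list. If the list is sufficient, then for every $t\in\mathbb R$, the set of products with index greater than $t$ solves the local problem at $k$ with parameter $t$.*

*Proof.* The first claim is the concavity of $h$. It follows that the products with index greater than $t$ form a prefix $P_i$, and that $h(a)-ta$ is maximized at $a_i$. Since $a_i$ is an endpoint or a corner of $h$, we have $h(a_i)=b_i$. Thus, for every $q$,

$$
b_q-t\,a_q\ \le\ h(a_q)-t\,a_q\ \le\ b_i-t\,a_i .
$$

So $P_i$ is a best prefix, and it is optimal if the list is sufficient. ∎

The algorithm stores at each node a list, together with the values of $V_j$ and $R_j$ on its prefixes. A leaf has a one-element list. Each non-leaf node $j$ is processed after its children, as follows.

**Step 1 (Index).** Compute the indices in the list of each child.

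**Step 2 (Merge).** Sort $N_j$ by nonincreasing index, keeping the order within each child's list when indices tie. This is the list at $j$.

**Step 3 (Evaluate).** Walk along this list, starting from $(x_j,y_j)=(0,0)$. On reaching the $i$th product of a child, add that child's increment $(a_i-a_{i-1},\,b_i-b_{i-1})$ to $(x_j,y_j)$, and compute $V_j$ and $R_j$ from (1).

Step 3 gives the correct values because each prefix at $j$ meets each child's list in a prefix, so the increments telescope.

**Theorem 5.2 (Assortment Optimization).** *In the model of Section 3, the algorithm computes a sufficient list at every node in $O(dn\log n)$ operations in total. Thus, at each node $j$, the $|N_j|+1\le2n$ prefixes contain an optimal solution of the local problem for every parameter. A prefix of largest revenue at the root is an optimal assortment.*

*Proof.* At a leaf, every subset is a prefix, so the list is sufficient. Let $j$ be a non-leaf node whose children have sufficient lists. For any $t$, the products whose index in Step 1 exceeds $t$ form a prefix of the list at $j$. By Lemma 5.1, this prefix maximizes every term on the right side of (3), so it maximizes $y_j-t\,x_j$. Lemma 4.1, applied to the collection of prefixes, shows that the list at $j$ is sufficient.

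Steps 1 and 3 take $O(|N_j|)$ operations, and Step 2 takes $O(|N_j|\log n)$. Each product belongs to $N_j$ for $d$ non-leaf nodes $j$, so the total is $O(dn\log n)$. Selecting the best prefix at the root takes $O(n)$ more. ∎

This completes the proof of the main theorem. Step 2 can be accelerated, because the children's lists are already sorted. Appendix B proves the following bound.

**Corollary 5.3 (Faster Merging).** *The lists in Theorem 5.2, and an optimal assortment, can be computed in $O(dn+n\log n)$ operations.*

**Example 5.4 (One and Two Levels).** At a leaf, the index of the product is its revenue. Hence the list at a parent of leaves is ordered by revenue. For $d=1$, we recover the result of Talluri and van Ryzin (2004). Merging preserves the order within each list, so for $d=2$ we recover the optimality of assortments that are revenue ordered within each nest (Davis et al., 2014).

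## 6. Numerical Illustration for Assortment Optimization

Consider the nine-product instance in Section 6 of LRT. The breakpoints reported in their Tables 1–3 are our indices, and the computation takes the following form.

| Node | Children | List | Indices passed to the parent |
|---|---|---|---|
| 10 | 1, 2, 3 | 1, 2, 3 | 14.80, 8.72, 4.67 |
| 11 | 4, 5 | 4, 5 | 13.40, 6.96 |
| 12 | 6, 7 | 6, 7 | 15.00, 7.50 |
| 13 | 8, 9 | 8, 9 | 18.00, 2.14 |
| 14 | 10, 11 | 1, 4, 2, 5, 3 | 14.80, 13.10, 7.27, 5.50, 3.02 |
| 15 | 12, 13 | 8, 6, 7, 9 | 18.00, 14.75, 6.69, 1.05 |

Merging the last two rows gives the list $8,1,6,4,2,7,5,3,9$ at the root. Its nonempty prefixes have revenues

$$
3.43,\quad 4.70,\quad 5.68,\quad 6.28,\quad 6.34,\quad \mathbf{6.38},\quad 6.32,\quad 6.09,\quad 5.80,
$$

so the first six products form an optimal assortment.

## 7. Price Optimization Problem

LRT also study pricing. All products are now offered, and a price vector $p\in\mathbb R^n_+$ determines $r_\ell=p_\ell$ and $v_\ell=e^{\alpha_\ell-\beta_\ell p_\ell}$, where $\beta_\ell>0$. The no-purchase weight $v_0>0$ is fixed. The quantities $x_j$, $y_j$, $V_j$ and $R_j$ become smooth functions of $p$.

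Set $t_{\mathsf{root}}=R_{\mathsf{root}}$. For a nest $j$, writing $u=t_{\mathsf{Parent}(j)}$, set

$$
t_j=\max\{u,\ \eta_ju+(1-\eta_j)R_j\}=u+(1-\eta_j)(R_j-u)^+ . \tag{5}
$$

The Push-Up-then-Push-Down algorithm of LRT is the iteration

$$
p^0=0,\qquad p^{s+1}=\Phi(p^s),\qquad\text{where}\quad \Phi_\ell(p)=\frac1{\beta_\ell}+t_{\mathsf{Parent}(\ell)}(p).
$$

**Theorem 7.1 (Convergence of Prices).** *Suppose that $v_0>0$, every $\beta_\ell>0$, and every nest has $\eta_j\in(0,1]$. Starting from $p^0=0$, the vectors $p^s$ are nondecreasing and converge to a point at which $\nabla R_{\mathsf{root}}=0$.*

This is Theorem 7.3 of LRT. The proof in Appendix C keeps their plan of showing monotonicity, boundedness and stationarity, and its first part condenses their Lemmas E.2 and E.3. The further savings come from bounding the largest price directly and from differentiating only at the limit.

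## 8. Conclusion

Assortment optimization under the $d$-level nested logit model rests on two facts. Linear objectives split over the children of a node, and a collection that maximizes all linear objectives also solves the local problem at that node. The second fact uses $\eta_j\le1$ to obtain a concave curve, and it uses the empty assortment to obtain $z\ge0$. These steps fail, respectively, when $\eta_j>1$ and when customers can leave from within a nest. Davis et al. (2014) show that each of these extensions is NP-hard already for two levels.

## References

Andrew, A. M. 1979. Another efficient algorithm for convex hulls in two dimensions. *Information Processing Letters* 9 (5): 216–219.

Cover, T. M., and J. A. Thomas. 2006. *Elements of Information Theory*, 2nd ed. Wiley.

Davis, J. M., G. Gallego, and H. Topaloglu. 2014. Assortment optimization under variants of the nested logit model. *Operations Research* 62 (2): 250–273.

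Fiig, T., K. Isler, C. Hopperstad, and P. Belobaba. 2010. Optimization of mixed fare structures: Theory and applications. *Journal of Revenue and Pricing Management* 9 (1/2): 152–170.

Gallego, G., and H. Topaloglu. 2014. Constrained assortment optimization for the nested logit model. *Management Science* 60 (10): 2583–2601.

Hassin, R., and A. Tamir. 1989. Maximizing classes of two-parameter objectives over matroids. *Mathematics of Operations Research* 14 (2): 362–375.

Huffman, D. A. 1952. A method for the construction of minimum-redundancy codes. *Proceedings of the IRE* 40 (9): 1098–1101.

Katoh, N., and T. Ibaraki. 1987. A parametric characterization and an ε-approximation scheme for the minimization of a quasiconcave program. *Discrete Applied Mathematics* 17: 39–66.

Li, G., and P. Rusmevichientong. 2014. A greedy algorithm for the two-level nested logit model. *Operations Research Letters* 42 (5): 319–324.

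Li, G., P. Rusmevichientong, and H. Topaloglu. 2015. The d-level nested logit model: Assortment and price optimization problems. *Operations Research* 63 (2): 325–342. Numbered results refer to the manuscript of November 18, 2014.

Talluri, K., and G. van Ryzin. 2004. Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50 (1): 15–33.

Walczak, D., S. Mardan, and R. Kallesen. 2010. Customer choice, fare adjustments and the marginal expected revenue data transformation: A note on using old yield management techniques in the brave new world of pricing. *Journal of Revenue and Pricing Management* 9 (1/2): 94–109.

Wang, Y., and Z.-J. M. Shen. 2021. Constrained assortment optimization problem under the multilevel nested logit model. *Production and Operations Management* 30 (10): 3467–3480.

Xie, T. 2016. A combinatorial algorithm for constrained assortment optimization under nested logit model. arXiv:1603.09014.

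# Appendix

## A. Additional Results for Section 4

The curve $g$ also gives Proposition 4.1 and Theorem 4.2 of LRT, whose thresholds turn out to be slopes of its tangents. Assume $v_0>0$ and let $S^*$ be an optimal assortment. Set $t^*_{\mathsf{root}}=R_{\mathsf{root}}(S^*)$, and define $t_j^*$ at each nest by (5), with $R_j=R_j(S_j^*)$ and $u=t^*_{\mathsf{Parent}(j)}$. All these numbers are nonnegative.

**Proposition A.1.** *Give the local problem at each non-root node $j$ the parameter $t^*_{\mathsf{Parent}(j)}$, and the one at the root the parameter zero. Then $S_j^*$ solves the local problem at $j$. At a non-leaf node, every union of optimal solutions, one from each child, is also optimal.*

*Proof.* Suppose that $S_j^*$ is optimal at a non-leaf node $j$, as it is at the root. Define $z$ and $g$ as in Lemma 4.1, taking all subsets of $N_j$ for $\mathcal A$. Every point $(x(S),y(S))$ then lies on or below $g$. There is a line $L\ge g$ of slope $t_j^*$ through the point of $S_j^*$:

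- At the root, take $L=g$.
- At a nest with $z=0$, take $L=g$. Either $S_j^*=\varnothing$ or $R_j(S_j^*)=u$, and in both cases $t_j^*=u$.
- At a nest with $z>0$, take the tangent at $x^*=x(S_j^*)>0$. Its slope is $u+(1-\eta_j)z\,(x^*)^{-\eta_j}=t_j^*$.

The sets whose points lie on $L$ are therefore exactly the maximizers of $y-t_j^*x$. By (3), these are exactly the unions of optimal solutions at the children. Since $S_j^*$ is one of them, its parts are optimal at the children, and the first claim follows by induction.

Any such set satisfies $y=L(x)\ge g(x)$, so it attains $z$ if it is nonempty. If it is empty, then $L(0)=0$. When $z>0$, however, $L(0)$ is positive: it equals $zv_0$ at the root and $\eta_jz\,(x^*)^{1-\eta_j}$ at a nest. Hence $z=0$, and the empty set is optimal. ∎

## B. Omitted Results in Section 5

We use the following standard fact (Huffman, 1952; Cover and Thomas, 2006, Chapter 5). Given positive weights $w_1,\dots,w_m$ with sum $W$ and $m\ge2$, Huffman's algorithm builds a binary tree with $m$ leaves whose depths $D_k$ satisfy

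$$
\sum_k w_kD_k\le\sum_k w_k\bigl(1+\log_2(W/w_k)\bigr).
$$

With a heap, the algorithm takes $O(m\log m)$ operations.

*Proof of Corollary 5.3.* Steps 1 and 3 take $O(dn)$ operations in total. At a node $j$ with $m_j\ge2$ children, build the Huffman tree for the weights $|N_k|$. Perform Step 2 by merging the children's lists two at a time along this tree. Each merge takes linear time and preserves the order within its inputs. At a node with one child, copy the list.

Up to a constant factor, the merging at $j$ is paid for by charging $1+\log_2(|N_j|/|N_k|)$ to each product of each child $k$. Along the path from a product to the root, these charges telescope to $d+\log_2n$. Finally, $\sum_j(m_j-1)=n-1$, where the sum is over non-leaf nodes. So the values $m_j\ge2$ sum to at most $2(n-1)$, and building all the Huffman trees takes $O(n\log n)$ operations. ∎

## C. Omitted Results in Section 7

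*Proof of Theorem 7.1.* The map $\Phi$ is continuous and sends $\mathbb R^n_+$ into itself.

**Monotonicity.** Fix $p\ge0$, and use primes for quantities evaluated at $p'=\Phi(p)$. We claim that every non-root node $j$ satisfies

$$
V_j'\,(R_j'-u)\ \ge\ V_j\,(R_j-u)^+,\qquad\text{where } u=t_{\mathsf{Parent}(j)}(p). \tag{6}
$$

At a leaf, this holds because $p_j'=u+1/\beta_j$ maximizes $q\mapsto e^{\alpha_j-\beta_jq}(q-u)$, and the maximum is positive.

At a nest, put $D=(R_j-u)^+$. By (5), $t_j-u=(1-\eta_j)D$ and $(R_j-t_j)^+=\eta_jD$. Summing (6) over the children gives

$$
x_j'(R_j'-t_j)\ \ge\ \sum_{k\in\mathsf{Children}(j)}V_k(R_k-t_j)^+\ \ge\ x_j(R_j-t_j)^+=\eta_jx_jD.
$$

By the weighted arithmetic–geometric mean inequality,

$$
R_j'-u\ \ge\ \Bigl(\eta_j\frac{x_j}{x_j'}+1-\eta_j\Bigr)D\ \ge\ \Bigl(\frac{x_j}{x_j'}\Bigr)^{\eta_j}D,
$$

which proves (6). At the root, summing (6) over the children gives $y'-t_{\mathsf{root}}x'\ge y-t_{\mathsf{root}}x=t_{\mathsf{root}}v_0$. Hence $R'_{\mathsf{root}}\ge R_{\mathsf{root}}$.

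Suppose now that $p'\ge p$. Then $V_j'\le V_j$, so (6) gives $R_j'\ge R_j$ at every non-root node. Since (5) is nondecreasing in $u$ and $R_j$, we get $t_j'\ge t_j$ at every non-leaf node, and so $\Phi(p')\ge p'$. As $p^1\ge p^0=0$, the sequence $p^s$ is nondecreasing.

**Boundedness.** Let

$$
\theta=\frac{v_0}{v_0+x_{\mathsf{root}}(0)},\qquad c=\theta\prod_{\text{nests }j}\eta_j\in(0,1),\qquad \beta=\min_\ell\beta_\ell .
$$

Fix $p\ge0$ and let $M=\max_\ell p_\ell$. At each non-root node, $R_j$ is a weighted average of prices, so $R_j\le M$. Since $x_{\mathsf{root}}(p)\le x_{\mathsf{root}}(0)$, we also have $M-t_{\mathsf{root}}\ge\theta M$. Descending the tree, (5) gives

$$
M-t_j\ge\eta_j\bigl(M-t_{\mathsf{Parent}(j)}\bigr)\ge0
$$

at each nest. Thus every threshold is at most $(1-c)M$, and $\Phi_\ell(p)\le1/\beta+(1-c)M$. It follows that $\Phi$ maps the box $[0,1/(c\beta)]^n$ into itself. The sequence $p^s$ therefore converges, and by continuity its limit $\bar p$ satisfies $\Phi(\bar p)=\bar p$.

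**Stationarity.** Evaluate all thresholds at $\bar p$ and treat them as constants. They are nondecreasing down the tree, and $\bar p_\ell>t_{\mathsf{Parent}(\ell)}$. So every price below a nest $j$ exceeds $u=t_{\mathsf{Parent}(j)}$. Hence $R_j>u$ and $t_j=\eta_ju+(1-\eta_j)R_j$ at $\bar p$.

We show by induction that $\nabla[V_j(R_j-u)]=0$ at $\bar p$ for every non-root node $j$, again with $u=t_{\mathsf{Parent}(j)}$. At a leaf, this is the first-order condition $\bar p_j=u+1/\beta_j$. At a nest,

$$
\begin{aligned}
\nabla\bigl[x_j^{\eta_j-1}y_j-u\,x_j^{\eta_j}\bigr]
&=x_j^{\eta_j-1}\Bigl(\nabla y_j-\bigl(\eta_ju+(1-\eta_j)R_j\bigr)\nabla x_j\Bigr)\\
&=x_j^{\eta_j-1}\,\nabla\bigl[y_j-t_jx_j\bigr],
\end{aligned}
$$

which vanishes by (3) and the induction hypothesis. For the same reason,

$$
\nabla R_{\mathsf{root}}=\frac{\nabla\bigl[y_{\mathsf{root}}-t_{\mathsf{root}}\,x_{\mathsf{root}}\bigr]}{v_0+x_{\mathsf{root}}}=0
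$$

at $\bar p$. ∎
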